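\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{condition}[assumption]{Condition}
\newtheorem{lemma}[assumption]{Lemma}
\newtheorem{proposition}[assumption]{Proposition}
\newtheorem{theorem}[assumption]{Theorem}
\newtheorem{corollary}[assumption]{Corollary}
\newenvironment{proof}{\par\noindent{\bf Proof}. }{\hfill$\Box$\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\flow}{f_{\rm low}}

\title{A short convergence proof for a derivative-free linesearch method\\
with noisy function values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stochastic derivative-free linesearch algorithm SDFL of De Santis,
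Liuzzi and Lucidi. From three pathwise inequalities and one second-moment
estimate we obtain $\sum_k\E[\|\nabla f(x_k)\|^2]={\cal O}(n)$. This gives almost
sure convergence of the gradient to zero, and it improves the worst-case
complexity from ${\cal O}(n^2\eps^{-2}/\beta^2)$ to ${\cal O}(n\eps^{-2})$. The
proof never separates accurate from inaccurate estimates. If the oracle
hypothesis is understood as in the original proof, the original threshold on the
accuracy parameter $\beta$ suffices. If it is imposed only on each new oracle
call, the threshold is multiplied by $n$, and an example shows that such a factor
is necessary, up to a logarithm.
\end{abstract}

\section{Introduction}

This note concerns the problem
\[
\min_{x\in\R^n} f(x),
\]
where $f$ is smooth but can be observed only through random estimates $F(x)$ of
its values. For this setting De Santis, Liuzzi and Lucidi \cite{DLL} introduced
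SDFL, a coordinate linesearch method with extrapolation. Their main result
\cite[Theorem 13]{DLL} is that $\nabla f(x_k)\to0$ almost surely. They also bound
by ${\cal O}(n^2\eps^{-2}/\beta^2)$ the number of iterations with
$\E[\|\nabla f(x_k)\|]>\eps$ \cite[Proposition 14]{DLL}. Related analyses fall
into two groups.

{\em Trust-region and direct search methods.} In \cite{CMS,BCMS,ADKL,Dz} the
expected change of a merit function is computed by cases, according to the
accuracy of the estimates and the outcome of the iteration. This is also the
route taken in \cite{DLL}. In \cite{RVZ} a tail bound on the error of the
estimated decrease gives a shorter argument, for methods with one trial point per
iteration.

{\em Linesearch methods.} For exact function values, in \cite{BKLL,BCLL} the
gradient is bounded at every iteration by applying the Mean Value Theorem to the
last comparisons of each linesearch. In \cite{BCLL} the first $\eps$-stationary
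iterate is reached in ${\cal O}(n\eps^{-2})$ iterations, and the total number of
iterates that are not $\eps$-stationary is ${\cal O}(n^2\eps^{-2})$. In \cite{PRS}
a stochastic extrapolation method for nonsmooth problems is analyzed through the
largest error over all potential trial points. That bound grows with the depth of
the extrapolation, which is therefore capped.

\subsection{Our contribution}
We give a short, self-contained proof of both results of \cite{DLL}. It treats
every sufficient decrease test in the same way and rests on two observations.
\begin{enumerate}
\item Divide the error of each test by the length of its step. Since the lengths
double, the squares of these quotients have a summable expectation over all tests
that an iteration could perform. This one quantity controls the termination of
the linesearch, the decrease of $f$ and the gradient.
\item If a partial derivative were large compared with the steps and with these
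quotients, the linesearch along that coordinate would never stop. This replaces
the four cases of \cite[Proposition 11]{DLL}.
\end{enumerate}
No accuracy events, conditional independence or Borel--Cantelli arguments are
needed. The proof also yields the bound ${\cal O}(n\eps^{-2})$, which is left to
future work in \cite{DLL}.

Some ingredients are borrowed. The error of a difference is the basic quantity in
\cite{RVZ}, the use of all potential trial points appears in \cite{PRS}, and the
Mean Value Theorem is applied as in \cite{BKLL,DLL}. Absorbing noise by Young's
inequality is standard, and so is summing expected squared gradients (see e.g.\
\cite{GL}).

Two hypotheses of \cite{DLL} need care. The one on $f$ cannot be satisfied as
printed, and we weaken it below. The one on the oracle is used there in a stronger
form than the one displayed. We treat both forms (Section~\ref{sec:est}). For the
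stronger form we prove the theorem with exactly the threshold on $\beta$ stated in
\cite{DLL}. For the weaker form we prove it with that threshold multiplied by
$n$, and we show that it is false with the original threshold
(Section~\ref{sec:ex}).

\subsection{Assumptions}
\begin{assumption}\label{ass:f}
The function $f$ is bounded from below by a constant $\flow$, and its gradient
exists and is $L$-Lipschitz continuous on $\R^n$.
\end{assumption}
In \cite[Assumption 1]{DLL}, $f$ is required both to have compact level sets and
to be bounded from above. These requirements are incompatible, because $\R^n$
would be a level set. We keep only their consequence that $f$ is bounded from
below.

\section{The linesearch-type algorithm}
The parameters of SDFL are $\theta\in(0,1)$, $\gamma>2$, $c>0$, $\eps_f>0$ and
$\eta\in(0,1]$. (The bound $\eta\le1$ is implicit in \cite{DLL}, where the largest
stepsize is multiplied by $\theta$ at unsuccessful iterations.) We put
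\[
\sigma=\gamma c\eps_f,\qquad \mu=\min\{\eta^2,(1-\theta^2)/4\}.
\]
A {\em test} $(z,s,p)$ has a starting point $z$, a length $s>0$ and a direction
$p\in\{\pm e_1,\dots,\pm e_n\}$. It uses the stored estimate $F(z)$ and calls the
oracle at $z+sp$. It {\em passes} if
\begin{equation}\label{test}
F(z+sp)-F(z)\le-\sigma s^2,
\end{equation}
and it {\em fails} otherwise. Algorithm~\ref{alg} restates SDFL in these terms.

\begin{algorithm}[ht]
\caption{SDFL \cite{DLL}}\label{alg}
\begin{algorithmic}[1]
\State {\bf data} $x_0\in\R^n$ and $\tilde\alpha_0^1,\dots,\tilde\alpha_0^n>0$
\For{$k=0,1,\dots$}
\State $\Delta_k=\max_i\tilde\alpha_k^i$,\quad
 $\bar\alpha_k^i=\max\{\tilde\alpha_k^i,\eta\Delta_k\}$,\quad
 $\delta_k=\min_i\bar\alpha_k^i$,\quad $y_k^1=x_k$
\For{$i=1,\dots,n$}
\State obtain $F(y_k^i)$\label{line:base}
\State perform the test $(y_k^i,\bar\alpha_k^i,e_i)$ and, if it fails, the test
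 $(y_k^i,\bar\alpha_k^i,-e_i)$
\If{both fail}
\State $\alpha_k^i=0$,\quad $y_k^{i+1}=y_k^i$
\Else
\State let $p$ be the direction that passed, and set $\alpha=\bar\alpha_k^i$
\State {\bf while} the test $(y_k^i+\alpha p,\alpha,p)$ passes {\bf do}
 $\alpha\leftarrow2\alpha$
\State $\alpha_k^i=\alpha$,\quad $y_k^{i+1}=y_k^i+\alpha p$
\EndIf
\EndFor
\State $x_{k+1}=y_k^{n+1}$
\State for all $i$: $\tilde\alpha_{k+1}^i=\theta\bar\alpha_k^i$ if $x_{k+1}=x_k$,
 and $\tilde\alpha_{k+1}^i=\max\{\alpha_k^i,\bar\alpha_k^i\}$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

Note that $\eta\Delta_k\le\delta_k\le\max_i\bar\alpha_k^i=\Delta_k$, and that
every test of iteration $k$ has length at least $\delta_k$. The passed tests form
a path from $x_k$ to $x_{k+1}$, each starting where the previous one ended. We
measure the progress of iteration $k$ by
\[
S_k=\sum_{\text{passed tests}}s^2 .
\]
If $\alpha_k^i>0$, the last passed test along coordinate $i$ has length at least
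$\alpha_k^i/2$. Hence
\begin{equation}\label{move}
\|x_{k+1}-x_k\|^2=\sum_{i=1}^n(\alpha_k^i)^2\le4S_k .
\end{equation}

\section{Probabilistic estimates of $f$}\label{sec:est}
Let ${\cal F}_{k-1,m}$ be the $\sigma$-field generated by the estimates of the
iterations before $k$ and by the first $m$ oracle calls of iteration $k$, and let
${\cal F}_{k-1}={\cal F}_{k-1,0}$. We write $r(z)=F(z)-f(z)$ for the error of the
estimate in use at $z$. Given $\beta\in(0,1)$, we put
\[
v=c^2\eps_f^2(1-\beta).
\]

\begin{assumption}\label{ass:var}
Whenever iteration $k$ makes an $m$-th oracle call, at a point $x_{k,m}$,
\[
\E\big[r(x_{k,m})^2\,\big|\,{\cal F}_{k-1,m-1}\big]\le v\delta_k^4 .
\]
\end{assumption}
This is the second inequality of \cite[Assumption 5]{DLL}. The first one says
that $|r(x_{k,m})|\le c\eps_f\delta_k^2$ with conditional probability at least
$\beta$. It follows from the second by Markov's inequality, and we do not use it.

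The proofs in \cite{DLL} understand this hypothesis in a stronger sense. They
attach a single estimate to each point of an iteration (see (5) and (6) there).
They also apply the hypothesis to the estimates at the points {\em selected} by
the linesearches (see (7), (17) and the end of the proof of Proposition 11
there). We record this reading as follows.

\begin{condition}[Retained estimates]\label{cond}
For $i\ge2$, line~\ref{line:base} reuses the estimate already obtained at $y_k^i$
in iteration $k$. Moreover,
\[
\E\big[r(y_k^i)^2\,\big|\,{\cal F}_{k-1}\big]\le v\delta_k^4,
\qquad i=1,\dots,n+1,
\]
where the error is taken to be zero if $y_k^i$ is never reached.
\end{condition}
The inequality holds, for instance, if all errors are at most
$\sqrt v\,\delta_k^2$ in absolute value. We analyze two settings at once and
distinguish them by a constant $\kappa$:
\begin{itemize}
\item Condition~\ref{cond} holds, and $\kappa=1$;
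\item line~\ref{line:base} is always a new oracle call, nothing is assumed about
selected estimates, and $\kappa=n$.
\end{itemize}

\begin{assumption}\label{ass:beta}
For some $\nu$ with $\frac1{1+(\gamma-2)/4}<\nu<1$,
\[
\frac{\beta^2}{1-\beta^2}>
\frac{2\kappa\nu}{\min\{\nu(\gamma-2)\eta^2,(1-\nu)(1-\theta^2)\}} .
\]
\end{assumption}
For $\kappa=1$ this is the requirement of \cite[Theorem 13]{DLL}. Since
$(1-\nu)/\nu<(\gamma-2)/4$ and $8(\gamma-2)\le\gamma^2$, it gives
\[
2(1-\beta)\le\frac{1-\beta^2}{\beta^2}<\frac{(\gamma-2)\mu}{2\kappa}
\le\frac{\gamma^2\mu}{16\kappa}.
\]
We shall use only the resulting inequality
\begin{equation}\label{small}
32\,\kappa v\le\sigma^2\mu .
\end{equation}

\section{Convergence analysis of SDFL}\label{sec:conv}
Assumptions \ref{ass:f}, \ref{ass:var} and \ref{ass:beta} are in force in this
section and the next.

\subsection{Preliminary properties}
We define the {\em slope error} of a test $(z,s,p)$ and the total noise of
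iteration $k$ by
\[
\xi=\frac{r(z+sp)-r(z)}{s},\qquad W_k=\sum_{\text{performed tests}}\xi^2 .
\]
Both $S_k$ and $W_k$ are defined, with values in $[0,\infty]$, even if iteration
$k$ does not end.

\begin{lemma}\label{lem:noise}
If iteration $k$ is reached almost surely, then
$\E[W_k]\le19\,nv\,\E[\Delta_k^2]$.
\end{lemma}
\begin{proof}
The search along coordinate $i$ uses estimates only at the points
$y_k^i+t\bar\alpha_k^ie_i$ with $t\in\{0,\pm1,\pm2,\pm4,\dots\}$, and at most one
for each $t$. Let $r_{i,t}$ be the error of that estimate, or zero if it is not
requested. We claim that
\[
\E[r_{i,t}^2/\delta_k^2]\le v\,\E[\Delta_k^2].
\]
For an estimate reused in line~\ref{line:base}, this follows from
Condition~\ref{cond}. Otherwise, let $A_m$ be the event that the estimate is
supplied by the $m$-th call of the iteration. These events are disjoint, and
$A_m\in{\cal F}_{k-1,m-1}$ because each request is determined by the earlier
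answers. Assumption~\ref{ass:var} then gives
\[
\E[r_{i,t}^2/\delta_k^2]=\sum_m\E[{\bf 1}_{A_m}r(x_{k,m})^2/\delta_k^2]
\le v\sum_m\E[{\bf 1}_{A_m}\delta_k^2]\le v\,\E[\Delta_k^2].
\]
In each of the $2n$ directions, the possible tests join consecutive values of
$|t|=0,1,2,4,\dots$, so their lengths are $\lambda\bar\alpha_k^i\ge\lambda\delta_k$
with $\lambda=1,1,2,4,\dots$. By the claim and $(a-b)^2\le2a^2+2b^2$, such a test
contributes at most $4v\lambda^{-2}\E[\Delta_k^2]$ to $\E[W_k]$. Finally,
$\sum\lambda^{-2}=7/3$ and $2n\cdot4\cdot7/3\le19n$.
\end{proof}

Next we compare $S_k$ with the decrease of $f$ and with the stepsizes.

\begin{proposition}\label{prop:path}
Almost surely, every iteration ends and satisfies
\begin{align}
\sigma^2S_k&\le2\sigma\big(f(x_k)-f(x_{k+1})\big)+W_k,\label{descent}\\
\Delta_{k+1}^2&\le\theta^2\Delta_k^2+(1-\theta^2)S_k/\mu.\label{step}
\end{align}
Moreover, $f(x_k)$, $\Delta_k^2$, $S_k$ and $W_k$ are integrable.
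\end{proposition}
\begin{proof}
By \eqref{test}, a passed test satisfies
\begin{equation}\label{young}
f(z+sp)-f(z)\le-\sigma s^2-s\xi\le-\frac\sigma2s^2+\frac{\xi^2}{2\sigma}.
\end{equation}
Suppose that iteration $k$ ends. Adding \eqref{young} along the path of passed
tests gives \eqref{descent}. If no test passes, then $\Delta_{k+1}=\theta\Delta_k$
and \eqref{step} holds. Otherwise $S_k\ge\delta_k^2\ge\mu\Delta_k^2$, and
$\Delta_{k+1}^2\le\max\{\Delta_k^2,4S_k\}$ by \eqref{move}. Since
$\Delta_k^2\le S_k/\mu$ and $4\le(1-\theta^2)/\mu$, both terms of the maximum are
at most the right-hand side of \eqref{step}.

Now assume that iteration $k$ is reached almost surely and that $f(x_k)$ and
$\Delta_k^2$ are integrable, as is the case for $k=0$. Then $W_k$ is integrable by
Lemma~\ref{lem:noise}. Adding \eqref{young} along finite initial parts of the path
shows that $\sigma^2S_k\le2\sigma(f(x_k)-\flow)+W_k$, whether or not the iteration
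ends. So $S_k$ is integrable. Each passed test adds at least $\delta_k^2>0$ to
$S_k$, hence the iteration ends almost surely. By \eqref{descent} and
\eqref{step}, $f(x_{k+1})$ and $\Delta_{k+1}^2$ are integrable, and induction
completes the proof.
\end{proof}

Summing these two inequalities gives the following bounds.

\begin{proposition}\label{prop:sum}
Let $D=6(f(x_0)-\flow)/\sigma+\Delta_0^2$. Then
\[
\sum_{k=0}^\infty\E[S_k]\le D,\qquad\sum_{k=0}^\infty\E[\Delta_k^2]\le D/\mu .
\]
\end{proposition}
\begin{proof}
We first check that, in both settings,
\begin{equation}\label{edescent}
\sigma^2\E[S_k]\le2\sigma\E[f(x_k)-f(x_{k+1})]+19\,\kappa v\,\E[\Delta_k^2].
\end{equation}
For $\kappa=n$ this follows from \eqref{descent} and Lemma~\ref{lem:noise}. Under
Condition~\ref{cond}, the inequalities \eqref{test} telescope to
$F(x_{k+1})-F(x_k)\le-\sigma S_k$. If $S_k>0$, the computation \eqref{young} then
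applies to the whole iteration, with $s=\sqrt{S_k}\ge\delta_k$. So \eqref{descent}
holds with $(r(x_{k+1})-r(x_k))^2/\delta_k^2$ in place of $W_k$, and trivially so
if $S_k=0$. This term has expectation at most $4v\E[\Delta_k^2]$, which proves
\eqref{edescent} with $\kappa=1$.

Fix $N$ and consider the finite numbers $A=\mu\sum_{k=0}^N\E[\Delta_k^2]$ and
$B=\sum_{k=0}^N\E[S_k]$. We sum the expectations of \eqref{step}, using
$\mu/(1-\theta^2)\le1/4$, and we sum \eqref{edescent}, using \eqref{small} and
$19/32\le2/3$. The result is
\[
A\le B+\frac{\Delta_0^2}{4},\qquad
B\le\frac{2(f(x_0)-\flow)}{\sigma}+\frac23A .
\]
Hence $\max\{A,B\}\le D/3+2A/3$, so that $A\le D$ and $B\le D$ for every $N$.
\end{proof}

\subsection{Bound on the gradient norm and convergence}
The third pathwise inequality expresses the fact that each linesearch stopped.

\begin{proposition}\label{prop:grad}
If iteration $k$ ends, then
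\[
\|\nabla f(x_k)\|^2\le2n(2L+\sigma)^2(\Delta_k^2+4S_k)+2W_k .
\]
\end{proposition}
\begin{proof}
Let $g=\nabla f(x_k)$ and $h=\max\{\Delta_k,\|x_{k+1}-x_k\|\}$. Every test
$(z,s,p)$ of the iteration has $s\le h$ and $\|z-x_k\|\le h$. By the Mean Value
Theorem, there is a point $u$ between $z$ and $z+sp$ such that the test passes
exactly when
\[
\nabla f(u)^\top p+\sigma s+\xi\le0 .
\]
Since $\|u-x_k\|\le2h$, the left-hand side differs from $g^\top p$ by at most
$(2L+\sigma)h+|\xi|$.

Suppose that $|g_i|>(2L+\sigma)h+|\xi|$ for all tests performed along coordinate
$i$. Then each of them passes exactly when $g^\top p<0$. The algorithm therefore
selects the direction with $g^\top p<0$ and never leaves the while loop, a
contradiction. So some test along coordinate $i$ satisfies
\[
g_i^2\le2(2L+\sigma)^2h^2+2\xi^2 .
\]
It remains to sum over $i$ and to note that $h^2\le\Delta_k^2+4S_k$ by
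\eqref{move}.
\end{proof}

The main result now follows.

\begin{theorem}\label{thm}
Let Assumptions \ref{ass:f}, \ref{ass:var} and \ref{ass:beta} hold, in either
setting of Section~\ref{sec:est}. Then SDFL is almost surely well defined, and
\begin{equation}\label{main}
\sum_{k=0}^\infty\E\big[\|\nabla f(x_k)\|^2\big]\le Cn,\qquad
C=\frac{5(2L+\sigma)^2}{\mu}
\left(\frac{6(f(x_0)-\flow)}{\sigma}+\Delta_0^2\right).
\end{equation}
In particular, $\lim_{k\to\infty}\|\nabla f(x_k)\|=0$ almost surely.
\end{theorem}
\begin{proof}
The algorithm is well defined by Proposition~\ref{prop:path}. By
Proposition~\ref{prop:grad}, Lemma~\ref{lem:noise} and
Proposition~\ref{prop:sum}, the series is at most
\[
2n(2L+\sigma)^2(D/\mu+4D)+38\,nvD/\mu .
\]
Here $4\le1/\mu$, and hence $38v\le\sigma^2$ by \eqref{small}. This gives
\eqref{main}. Thus $\sum_k\|\nabla f(x_k)\|^2$ has finite expectation, so it is
almost surely finite and its terms tend to zero.
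\end{proof}

\section{Worst-case complexity result for SDFL}
The constant $C$ involves neither $n$ nor $\beta$. The next statement therefore
contains the bound ${\cal O}(n^2\eps^{-2}/\beta^2)$ of
\cite[Proposition 14]{DLL}.

\begin{corollary}\label{cor}
For $\eps>0$, let $K_\eps=\{k:\E[\|\nabla f(x_k)\|]>\eps\}$, and let $N_\eps$ be
the random number of indices $k$ with $\|\nabla f(x_k)\|>\eps$. Then
\[
|K_\eps|\le Cn\eps^{-2},\qquad\E[N_\eps]\le Cn\eps^{-2}.
\]
\end{corollary}
\begin{proof}
By Jensen's inequality, each $k\in K_\eps$ contributes more than $\eps^2$ to the
series in \eqref{main}. For the second bound, take expectations in
$\eps^2N_\eps\le\sum_k\|\nabla f(x_k)\|^2$.
\end{proof}

\section{Dependence of $\beta$ on the dimension}\label{sec:ex}
This section is not used in the proofs above. It shows that, without
Condition~\ref{cond}, no threshold on $\beta$ independent of $n$ ensures
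convergence. The reason is that the stepsizes shrink only when all $n$
linesearches fail.

Let $U$ be the closed unit ball. Take any $f$ satisfying Assumption~\ref{ass:f}
with $f(x)=\|x\|^2$ on $U$ and $f>1$ outside $U$. Such an $f$ can be chosen with
compact level sets, or bounded from above. The example thus applies whichever
half of \cite[Assumption 1]{DLL} is kept.

\begin{proposition}\label{prop:ex}
Let $\eta=1$ and $x_0\in U$, let the other parameters and $\beta\in(0,1)$ be
arbitrary, and let line~\ref{line:base} always be a new call. Put $M=\sigma+3$ and
$q=v/(4M^2)\in(0,1)$. If $n$ is so large that
\begin{equation}\label{drift}
q^2\log2+(1-q)^n\log\theta>0,
\end{equation}
then there is an oracle satisfying Assumption~\ref{ass:var} for which
$\mathbb{P}(\nabla f(x_k)\to0)=0$.
\end{proposition}
\begin{proof}
Here $\bar\alpha_k^i=\delta_k=\Delta_k$. Let $b_{k,i,j}$ be independent Bernoulli
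variables with mean $q$. During the search along coordinate $i$, put $d=e_i$ if
$e_i^\top y_k^i\le0$ and $d=-e_i$ otherwise, and put $z_j=y_k^i+j\Delta_kd$. The
oracle returns
\[
F(z_j)=f(z_j)-jM\Delta_k^2\,b_{k,i,j}\qquad\text{if }j\in\{1,2\}\text{ and }z_j\in U,
\]
and it is exact in all other cases. Each $b_{k,i,j}$ is used at most once and
$4M^2q=v$, so Assumption~\ref{ass:var} holds. Estimates are at most $1$ in $U$ and
exceed $1$ outside $U$. Hence the iterates stay in $U$ and every linesearch ends.

Consider a run in which $\nabla f(x_k)=2x_k\to0$. Since
$\Delta_{k+1}\le\max\{\theta\Delta_k,\|x_{k+1}-x_k\|\}$, we have $\Delta_k\to0$.
So $z_1,z_2\in U$ for all $i$ and all large $k$. A test from $y_k^i$ along $-d$ is
exact and increases $f$, so it fails, and the direction $d$ is always tried.
Moreover,
\[
f(z_1)-f(z_0)\le\Delta_k^2,\qquad f(z_2)-f(z_1)\le3\Delta_k^2 .
\]
Thus the test from $z_0$ to $z_1$ passes if $b_{k,i,1}=1$, and the next test passes
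if in addition $b_{k,i,2}=1$. For all large $k$ it follows that
\[
\log\frac{\Delta_{k+1}}{\Delta_k}\ \ge\ Z_k:=
b_{k,1,1}b_{k,1,2}\log2+(\log\theta)\prod_{i=1}^n(1-b_{k,i,1}).
\]
As $\Delta_k\to0$, the partial sums of the $Z_k$ tend to $-\infty$ on this run.
But the $Z_k$ are bounded, independent and identically distributed, with positive
mean by \eqref{drift}. By the strong law of large numbers, such runs have
probability zero.
\end{proof}

With the parameters of the algorithm fixed, $q$ is a constant multiple of
$1-\beta$, and \eqref{drift} holds for large $n$ whenever $q\ge3(\log n)/n$.
Assumption~\ref{ass:beta} with $\kappa=n$ allows $1-\beta$ of order $1/n$, so this
order is optimal up to a logarithmic factor.

\section{Conclusions}
The almost sure convergence and the worst-case complexity of SDFL both follow
from the single estimate \eqref{main}. Its proof consists of the pathwise
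inequalities of Propositions \ref{prop:path} and \ref{prop:grad}, together with
the second-moment bound of Lemma~\ref{lem:noise}.

The factor $n$ gained over \cite{DLL} comes from bounding $\|x_{k+1}-x_k\|^2$ by
$4S_k$ instead of $n\Delta_{k+1}^2$. Corollary~\ref{cor} also bounds the
expectation of the stopping time $\inf\{k:\|\nabla f(x_k)\|\le\eps\}$ studied in
\cite{Dz}, since that time is at most $N_\eps$. We do not know whether the
logarithmic gap between Theorem~\ref{thm} and Proposition~\ref{prop:ex} can be
closed.

\end{document}
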